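# A Direct Proof of Outlier Robustness for Robust Gromov-Wasserstein

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Gromov-Wasserstein (RGW) compares distributions on different metric spaces after letting each one move within a Kullback-Leibler (KL) ball. Kong, Li, Tang, and So proved that, under Huber contamination, RGW is at most the Gromov-Wasserstein distance between the clean distributions plus two explicit error terms. We give a simpler proof of their theorem, with the same constants and no additional assumptions. We write the observed, relaxed, and clean marginals as mixtures with common weights, so that consecutive mixtures differ in one component. Feasibility and the error bound then take one step each. The same method gives a second bound that is independent of the outlier distributions.

## 1 Introduction

The Gromov-Wasserstein (GW) distance [1] measures how much a coupling of two distributions must distort pairwise distances. Since it needs no common ambient space, it is widely used to match graphs and shapes. However, a coupling has to transport all of the mass, so a few remote outliers can make the distance arbitrarily large.

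Several models address this by weakening the marginal constraints. Partial GW [2] transports only part of the mass. Unbalanced GW [3] penalizes deviations of the marginals, and its robustness was established in [4]. For linear optimal transport, Balaji, Chellappa, and Feizi [5] optimize the marginals over divergence balls and bound the result in terms of the clean distance. Kong, Li, Tang, and So [6] combine KL balls with KL penalties to define RGW. Later work treats metric properties of relaxed GW distances [7], truncated distortion losses [8], and minimax estimation by partial GW [9].

This paper concerns the main theorem of [6], the robustness guarantee [6, Theorem 2.3]. The convergence analysis of their numerical solver is a separate matter and is not treated here. The only earlier proof of the guarantee that we know is the one in [6, Appendix B.1]. It mixes the observed marginal, which is itself a mixture, with the clean one. Each of its two estimates therefore passes through two layers of convexity, after which the mixing parameter is optimized.

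We work directly with the amount of outlier mass that is kept. This removes one layer from both estimates and explains the coefficients in the theorem. The original proof is already short, and we retain its relaxed marginals and its use of a clean coupling. The simplification is in how those marginals are analyzed.

**Our Contributions**

- We prove the robustness guarantee from one decomposition and two uses of an elementary inequality. The proof covers zero and infinite divergences, and it does not need an optimal coupling to exist.
- We show that the same method gives a finite error for arbitrary outliers. This includes outliers singular to the clean data, for which the original bound is infinite.

## 2 Problem Formulation

This section recalls the model, states the guarantee, and compares the two proofs.

Throughout, $(X,d_X)$ and $(Y,d_Y)$ are complete separable metric spaces. We write $\mathcal M_+(X)$ for the finite nonnegative Borel measures on $X$ and $\mathcal P(X)$ for those of mass one. The marginals of $\pi\in\mathcal M_+(X\times Y)$ are $\pi_1,\pi_2$, and $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. If $P,Q\in\mathcal P(X)$ have densities $p,q$ with respect to a measure $\lambda$, then

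$$d_{\mathbf{KL}}(P,Q)=\int p\log\frac pq\,d\lambda\in[0,\infty].$$

The integrand is $0$ where $p=0$ and $+\infty$ where $p>0=q$. In the bounds below, $0\cdot\infty=0$, and $\rho/\infty=0$ and $\rho/0=\infty$ for every $\rho\in[0,\infty)$.

### 2.1 Robust Gromov-Wasserstein

**Definition 2.1 (Gromov-Wasserstein).** The distortion of $\pi\in\mathcal M_+(X\times Y)$ is

$$f(\pi)=\iint |d_X(x,x')-d_Y(y,y')|^2\,d\pi(x,y)\,d\pi(x',y').$$

For $\mu\in\mathcal P(X)$ and $\nu\in\mathcal P(Y)$, set $\mathrm{GW}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}f(\pi)$.

**Definition 2.2 (Robust Gromov-Wasserstein [6]).** Fix radii $\rho_1,\rho_2\ge0$ and penalty weights $\tau_1,\tau_2\ge0$. Set

$$\mathrm{GW}^{\mathrm{rob}}_{\rho_1,\rho_2}(\mu,\nu)=\inf_{\pi,\alpha,\beta}\Big\{f(\pi)+\tau_1d_{\mathbf{KL}}(\pi_1,\alpha)+\tau_2d_{\mathbf{KL}}(\pi_2,\beta)\Big\},\tag{1}$$

where $\pi\in\mathcal M_+(X\times Y)$, and $\alpha\in\mathcal P(X)$ and $\beta\in\mathcal P(Y)$ satisfy $d_{\mathbf{KL}}(\mu,\alpha)\le\rho_1$ and $d_{\mathbf{KL}}(\nu,\beta)\le\rho_2$.

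We evaluate (1) only at plans of mass one. Our results therefore do not depend on how $d_{\mathbf{KL}}$ is extended to measures of other masses.

### 2.2 Robustness Guarantees

In Huber's contamination model [10], the observed distributions are

$$\mu=(1-\epsilon_1)\mu_c+\epsilon_1\mu_a,\qquad \nu=(1-\epsilon_2)\nu_c+\epsilon_2\nu_a.\tag{2}$$

Here $\epsilon_1,\epsilon_2\in[0,1]$, the probability measures $\mu_c,\nu_c$ describe the clean data, and the probability measures $\mu_a,\nu_a$ describe the outliers.

**Theorem 2.3 (Kong, Li, Tang, and So).** *Under* (2),

$$\begin{aligned}
\mathrm{GW}^{\mathrm{rob}}_{\rho_1,\rho_2}(\mu,\nu)\le\mathrm{GW}(\mu_c,\nu_c)
&+\max\left(0,\epsilon_1-\frac{\rho_1}{d_{\mathbf{KL}}(\mu_a,\mu_c)}\right)\tau_1\,d_{\mathbf{KL}}(\mu_c,\mu_a)\\
&+\max\left(0,\epsilon_2-\frac{\rho_2}{d_{\mathbf{KL}}(\nu_a,\nu_c)}\right)\tau_2\,d_{\mathbf{KL}}(\nu_c,\nu_a).
\end{aligned}$$

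The proof is in Appendix A.1. Its only tool is that shared mass cannot increase the KL divergence: if $P,Q\in\mathcal P(X)$, $s\in[0,1]$, and $\sigma\in\mathcal M_+(X)$ has mass $1-s$, then

$$d_{\mathbf{KL}}(\sigma+sP,\ \sigma+sQ)\le s\,d_{\mathbf{KL}}(P,Q).\tag{3}$$

This is a classical special case of the log-sum inequality [11, Section 2.7], and comparing mixtures component by component is a standard use of that inequality; see, e.g., [12]. For completeness, Appendix A.2 derives (3) from $\log z\le z-1$.

Inequality (3) explains the form of the bound. Replacing outlier mass by clean mass uses at most $d_{\mathbf{KL}}(\mu_a,\mu_c)$ of the radius per unit replaced. Keeping outlier mass incurs a penalty of at most $\tau_1d_{\mathbf{KL}}(\mu_c,\mu_a)$ per unit kept. The first maximum in the theorem is the mass that remains once the radius has been spent at this rate.

**Remark 2.4.** The proof in [6] fixes an optimal clean coupling and passes to an auxiliary minimization over the KL ball. For $\alpha=(1-\gamma)\mu+\gamma\mu_c$, it then establishes

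$$\begin{aligned}
d_{\mathbf{KL}}(\mu,\alpha)&\le\gamma\,d_{\mathbf{KL}}(\mu,\mu_c)\le\gamma\epsilon_1\,d_{\mathbf{KL}}(\mu_a,\mu_c),\\
d_{\mathbf{KL}}(\mu_c,\alpha)&\le(1-\gamma)\,d_{\mathbf{KL}}(\mu_c,\mu)\le(1-\gamma)\epsilon_1\,d_{\mathbf{KL}}(\mu_c,\mu_a),
\end{aligned}$$

and substitutes the largest admissible $\gamma$. These are four instances of (3). Our proof uses two, one for the constraint and one for the penalty. The intermediate divergences between $\mu$ and $\mu_c$, the auxiliary problem, and the optimization over $\gamma$ do not appear. The two descriptions of $\alpha$ are related by $t=(1-\gamma)\epsilon_1$, where $t$ is the outlier mass kept.

If $\epsilon_1\tau_1>0$ and $\mu_a,\mu_c$ have disjoint supports, the right-hand side of Theorem 2.3 is infinite. Keeping a different amount of outlier mass handles this case as well. The following supplement is not used in the proof of the theorem.

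**Proposition 2.5.** *Assume* (2) *with $\epsilon_1,\epsilon_2<1$. Let $t_i=\epsilon_ie^{-\rho_i/\epsilon_i}$, with $t_i=0$ if $\epsilon_i=0$. For all outlier distributions $\mu_a,\nu_a$,*

$$\mathrm{GW}^{\mathrm{rob}}_{\rho_1,\rho_2}(\mu,\nu)\le\mathrm{GW}(\mu_c,\nu_c)+\tau_1\log\frac1{1-t_1}+\tau_2\log\frac1{1-t_2}.$$

The proof is in Appendix A.3. Bounds that are uniform over the outliers are known for other KL-penalized transport problems; see [4, Theorem 1] and [13, Lemma 2.4]. Proposition 2.5 shows that for RGW the uniform error decays exponentially in the radii.

## 3 Conclusion

The robustness guarantee for RGW follows from splitting the outlier mass into a part that is replaced and a part that is kept. The constraint is controlled by the first part and the penalty by the second. Like the original theorem, our results are upper bounds on the optimal value, and they make no claim about recovering the clean coupling.

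## A Proofs of the Robustness Guarantees in Section 2.2

### A.1 Proof of Theorem 2.3

*Proof.* Let $t=\max\big(0,\ \epsilon_1-\rho_1/d_{\mathbf{KL}}(\mu_a,\mu_c)\big)\in[0,\epsilon_1]$. Define $\alpha\in\mathcal P(X)$ by the middle row of

$$\begin{aligned}
\mu&=(1-\epsilon_1)\mu_c+(\epsilon_1-t)\,\mu_a+t\,\mu_a,\\
\alpha&=(1-\epsilon_1)\mu_c+(\epsilon_1-t)\,\mu_c+t\,\mu_a,\\
\mu_c&=(1-\epsilon_1)\mu_c+(\epsilon_1-t)\,\mu_c+t\,\mu_c.
\end{aligned}$$

Consecutive rows differ in one term, so (3) gives

$$d_{\mathbf{KL}}(\mu,\alpha)\le(\epsilon_1-t)\,d_{\mathbf{KL}}(\mu_a,\mu_c)\le\rho_1,\qquad d_{\mathbf{KL}}(\mu_c,\alpha)\le t\,d_{\mathbf{KL}}(\mu_c,\mu_a).$$

Define $\beta$ on $Y$ in the same way. For every $\pi\in\Pi(\mu_c,\nu_c)$, the triple $(\pi,\alpha,\beta)$ is feasible in (1) and has value $f(\pi)+\tau_1d_{\mathbf{KL}}(\mu_c,\alpha)+\tau_2d_{\mathbf{KL}}(\nu_c,\beta)$. Taking the infimum over these $\pi$ proves the theorem. ∎

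### A.2 Proof of Inequality (3)

*Proof.* For all real $r,p,q\ge0$,

$$(r+p)\log\frac{r+p}{r+q}\le p\log\frac pq.$$

Indeed, if $p=0$ the left side is nonpositive, and if $p>0=q$ the right side is infinite. Otherwise the two sides agree at $r=0$, and the left side has $r$-derivative $\log z+1-z\le0$, where $z=(r+p)/(r+q)$. Apply this to the densities $r,p,q$ of $\sigma,sP,sQ$ with respect to $\sigma+P+Q$, and integrate. ∎

### A.3 Proof of Proposition 2.5

*Proof.* If probability measures satisfy $Q\ge cP$ with $c>0$, then $dP/dQ\le1/c$, and hence

$$d_{\mathbf{KL}}(P,Q)\le\log(1/c).\tag{4}$$

This standard fact also appears as [14, Theorem 4].

Set $\alpha=(1-t_1)\mu_c+t_1\mu_a$. By (4), $d_{\mathbf{KL}}(\mu_c,\alpha)\le\log\frac1{1-t_1}$.

It remains to check feasibility. If $\epsilon_1=0$, then $\alpha=\mu$. Otherwise let $c=e^{-\rho_1/\epsilon_1}$ and $Q=c\mu_a+(1-c)\mu_c$, so that $\alpha=(1-\epsilon_1)\mu_c+\epsilon_1Q$. Then (3) and (4) give

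$$d_{\mathbf{KL}}(\mu,\alpha)\le\epsilon_1\,d_{\mathbf{KL}}(\mu_a,Q)\le\epsilon_1\log(1/c)=\rho_1.$$

Define $\beta$ in the same way, and take the infimum in (1) over $\pi\in\Pi(\mu_c,\nu_c)$ as in Appendix A.1. ∎
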